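# Different Tasks Need Fewer Labels: Distribution-Free Active Multitask Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Actively learning one halfspace can require a constant fraction of all labels, and identical peer tasks do not change this. We show that the obstacle disappears when the tasks differ. Suppose that $K$ tasks share an unknown linear score, and that each has its own random threshold, spread over the range of the scores. We give a polynomial-time algorithm that queries $\lceil\log_2(n+1)\rceil+1$ labels per task, one more than binary search with the score known. On arbitrary pools of $n$ instances in $\mathbb R^d$, it labels every instance correctly in all but $\tilde O(d^2)$ tasks in expectation. With known log-concave priors this number falls to $\tilde O(d)$, which is optimal up to logarithmic factors. A one-pass version handles interleaved streams. As a consequence, there are pools on which many different tasks can be learned with $\mathrm{polylog}(n)$ labels in total, while any one of them alone needs $\Omega(n)$.

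## Introduction

Active multitask learning tries to lower the cost of annotation by letting each task benefit from the labels of its peers. Yang et al. (2019) pursue this goal with a local-global model, in which each weight vector is the sum of a shared part and a private part, and confidence matrices decide which labels to request. Their analysis expresses the number of queries through the margins that the algorithm happens to produce. It leaves open how many labels peers can save when the instances are arbitrary.

The natural guess is a factor of at most $K$, attained when the $K$ tasks are identical. That would be discouraging, because identical tasks amount to a single halfspace, and labeling $n$ instances according to an unknown halfspace can take $\Omega(n)$ queries (Dasgupta 2004).

This paper shows that the guess is wrong. We study the local-global model whose private part is the bias. The tasks rank instances by one score and draw the line at different places, as do users of varying strictness. When the thresholds are spread out, an error in the learner's ranking that harms some thresholds is exposed by nearby ones. We turn this into four results, stated here for thresholds whose density is within a constant factor of uniform on the range of the scores.

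1. Binary search plus **one extra query per task** labels arbitrary pools perfectly in all but $\tilde O(d^2)$ tasks. With $\sqrt d$ extra queries the number is $\tilde O(d^{3/2})$ (Theorem 1).
2. With known log-concave priors, one extra query leaves only $\tilde O(d)$ imperfect tasks (Theorem 2).
3. On interleaved streams, each in random order, $\tilde O(d^3)$ queries per task suffice for all but $\tilde O(d^3)$ tasks to make no mistake on any unqueried instance (Theorem 3).
4. Identical tasks need $\Omega(n)$ queries. For different tasks, $\tilde\Omega(d)$ exceptions are unavoidable even with almost $n/2$ queries per task (Theorem 4).

The learner only asks each task for labels of that task's own instances. Labels are noise-free throughout.

## Related Work

The local-global decomposition goes back to Evgeniou and Pontil (2004). Query rules that use peer tasks were proposed by Saha et al. (2011), Murugesan and Carbonell (2017) and Yang et al. (2019), building on Cesa-Bianchi, Gentile, and Zaniboni (2006). These works do not give logarithmic label bounds. Yang, Hanneke, and Carbonell (2013) learn a prior over tasks and obtain, asymptotically, $o(1/\epsilon)$ labels per task for error $\epsilon$.

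Exponential savings for halfspaces are known under additional conditions. One can restrict the instance distribution (Balcan and Long 2013), or use pools rich enough to imitate membership queries (Sharma 2026). One can assume that the label probability is linear in the instance and has a margin (Cesa-Bianchi, Gentile, and Orabona 2009; Dekel, Gentile, and Sridharan 2012). For deterministic labels on arbitrary pools, the known remedies strengthen the annotator, with comparisons (Kane et al. 2017), membership queries (Hopkins et al. 2020) or region queries (Kontonis, Ma, and Tzamos 2024). To our knowledge, ours is the first such saving obtained from differences between tasks.

The closest work is that of Kane et al. (2017), who use $\tilde O(d\log(1/\gamma)\log n)$ label and comparison queries for a task with margin $\gamma$. We borrow their idea of working with differences of consecutive points in a sorted list. Our rule for selecting points is a variant of the online coreset of Woodruff and Yasuda (2022), written with the covariance update used by Yang et al. (2019). Learning from counterexamples by cutting planes follows Maass and Turán (1994). The new step is the comparison between the probability of making an error and the probability of finding one (Lemmas 2, 3 and 5).

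## Algorithm

We first treat tasks that arrive one at a time with their pools, and then tasks that run simultaneously on streams.

### Problem Setting

There are $K\ge2$ tasks. Task $k$ has an arbitrary pool of at most $n$ instances in the unit ball of $\mathbb R^d$, labeled by

$$y^k(\mathbf x)=+1\ \text{ if }\ \mathbf u\cdot\mathbf x\ge b_k,\qquad y^k(\mathbf x)=-1\ \text{ otherwise}.$$

On the augmented instance $(\mathbf x,1)$, the weight vector is the global part $(\mathbf u,0)$ plus the local part $(\mathbf 0,-b_k)$. Both are unknown. A task is *perfect* if the learner outputs the correct label of every instance in its pool.

**Assumption 1.** *We have $\|\mathbf u\|\le R$, where $R\ge1$, and $|\mathbf u\cdot\mathbf x|\le1$ on all pools. The thresholds are independent of each other, of $\mathbf u$ and of the pools. Each $b_k$ has a density $f_k$ with $\sup_{\mathbb R}f_k\le\kappa\inf_{[-1,1]}f_k$.*

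For example, standard Gaussian thresholds have $\kappa=\sqrt e$. The learner knows $n,K,R,\kappa$. Except in Theorem 2, it does not know the densities. Running times count real arithmetic operations. Put

$$L=\log_2(2\kappa RdnK),\qquad \theta=1/(\kappa nK^2),$$

and let $\tilde O$ hide powers of $L$.

Let $G$ be the event that $|\mathbf u\cdot\mathbf x-b_k|>\theta$ for every task $k$ and every $\mathbf x$ in its pool. Since $f_k\le\kappa/2$, a union bound gives $\Pr(G^c)\le1/K$. This is the usual margin obtained in smoothed analysis (Blum and Dunagan 2002). A margin alone does not save labels, as Theorem 4(a) will show.

### Audited Search on Pools

**Updating Global Memory.** The global memory holds a vector $\mathbf p$ that is used to rank instances. An *inversion* is a pair $(\mathbf x^+,\mathbf x^-)$ from one task, with labels $+1$ and $-1$, such that $\mathbf p\cdot\mathbf x^+\le\mathbf p\cdot\mathbf x^-$.

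**Lemma 1.** *There is a deterministic polynomial-time rule for updating $\mathbf p$ after each reported inversion such that, on $G$, at most $M=O(dL)$ inversions are ever reported.*

*Proof.* The cutting-plane method of Vaidya (1996) proposes points $\mathbf p$, each in polynomial time, and has the following guarantee. Suppose each proposal is answered with a vector $\mathbf z$ satisfying $\mathbf z\cdot\mathbf w>\mathbf z\cdot\mathbf p$ for all $\mathbf w$ in a fixed ball of radius $\theta$ inside $[-2R,2R]^d$. Then there are at most $O(d\log(dR/\theta))$ answers.

We answer with $\mathbf z=\mathbf x^+-\mathbf x^-$. On $G$ we have $\mathbf u\cdot\mathbf z>2\theta$, and $\|\mathbf z\|\le2$. Hence $\mathbf z\cdot\mathbf w>0\ge\mathbf z\cdot\mathbf p$ whenever $\|\mathbf w-\mathbf u\|\le\theta$. □

Reports after the $M$-th are ignored.

**Searching for the Local Threshold.** Fix a task, sort its pool by $\mathbf p$ as $\mathbf x_1,\dots,\mathbf x_n$, and write $s_i=\mathbf u\cdot\mathbf x_i$. The scores $s_i$ need not be monotone. Fix a binary search tree on the indices with at most $h$ nodes on any path.

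The search starts at the root and queries each node it visits, called a *pivot*. It moves left after a positive label and right after a negative one. With threshold $b$ it ends at a position $c(b)\in\{0,\dots,n\}$, and it labels $\mathbf x_i$ positive exactly when $i>c(b)$. Every pivot receives its true label.

The function $c$ is nondecreasing, because at the first pivot where two thresholds disagree, the smaller one moves left. Also $c(b)=0$ for $b\le-1$ and $c(b)=n$ for $b>1$. Define

$$t_i=\sup\{b:c(b)<i\}\in[-1,1],\qquad e_i=s_i-t_i .$$

Then $t_1\le\dots\le t_n$. We ignore the finitely many thresholds equal to some $s_i$ or $t_i$. The search labels $\mathbf x_i$ as if its score were $t_i$, so it mislabels $\mathbf x_i$ exactly when $b$ lies in the open interval $E_i$ between $t_i$ and $s_i$.

The next lemma finds, near each error, a pivot that a whole range of thresholds have in common.

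**Lemma 2.** *Let $e_i\ne0$ and $\rho>0$. Then $i$ has a proper ancestor $m$ with $e_m=0$ and $|t_m-t_i|\le\rho$ for which the following holds. For every index $j$ between $m$ and $i$ inclusive, there is an interval*

$$I_j\subseteq E_j\cap[t_i-\rho,t_i+\rho],\qquad |I_j|=\min(|e_j|,\rho/h),$$

*such that the search visits $m$ whenever $b\in I_j$.*

*Proof.* Put $t_0=-\infty$ and $t_{n+1}=\infty$. A node whose subtree consists of $l+1,\dots,r-1$ is visited exactly when $l\le c(b)<r$, that is, when $t_l<b<t_r$.

Let $m_1,\dots,m_a=i$ be the path from the root to $i$. Using the bounds $l,r$ of node $m_\nu$, set $g_\nu=\min(\rho,\,t_i-t_l,\,t_r-t_i)$, and set $g_{a+1}=0$. Then

$$g_1=\rho,\qquad g_{\nu+1}=\min(g_\nu,\,|t_{m_\nu}-t_i|).$$

Since $a\le h$, some $\nu$ has $g_\nu-g_{\nu+1}\ge\rho/h$. Take $m=m_\nu$. By monotonicity of $t$, every $j$ between $m$ and $i$ satisfies

$$|t_j-t_i|\le|t_m-t_i|\le g_\nu-\rho/h.$$

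So every $b$ with $|b-t_j|<\rho/h$ lies within $\rho$ of $t_i$ and leads the search through $m$. Let $I_j$ be the set of such $b$ in $E_j$.

A pivot is never mislabeled, so $I_m$ is empty. Hence $e_m=0$ and $m\ne i$. □

Let $F$ be the event that the search mislabels some $\mathbf x_i$ with $|e_i|>\theta$. On $G$ every error is of this kind, since $b\in E_i$ implies $|e_i|\ge|s_i-b|$. Write $J_i=[t_i-|e_i|,\,t_i+|e_i|]\cap[-1,1]$.

**Lemma 3.** *Let $\phi:\mathbb R\to[0,1]$ satisfy $\int_{J_i}\phi\ge|e_i|/\Lambda$ whenever $|e_i|>\theta$. Then $\Pr(F)\le4\kappa\Lambda\,\mathbb E[\phi(b)]$.*

*Proof.* From these intervals $J_i\supseteq E_i$, choose a minimal subfamily with the same union. It covers each point at most twice. The union therefore has length at most $\sum2|e_i|\le4\Lambda\int_{-1}^1\phi$, where the sum is over the subfamily. Multiply by $\sup f_k\le\kappa\inf_{[-1,1]}f_k$. □

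**Confidence-Based Audit.** We will take $\phi(b)$ to be the probability that a few extra queries find an error. They are selected with the covariance update

$$\boldsymbol\Sigma_l=\boldsymbol\Sigma_{l-1}-\frac{\boldsymbol\Sigma_{l-1}\mathbf z_l\mathbf z_l^\top\boldsymbol\Sigma_{l-1}}{1+\mathbf z_l^\top\boldsymbol\Sigma_{l-1}\mathbf z_l},\quad\text{that is,}\quad\boldsymbol\Sigma_l^{-1}=\boldsymbol\Sigma_{l-1}^{-1}+\mathbf z_l\mathbf z_l^\top. \tag{1}$$

**Lemma 4.** *Let $\boldsymbol\Sigma_0\succ0$, and apply Eq. (1) to $\mathbf z_1,\dots,\mathbf z_a$.*

*(i) If $\mathbf z_l^\top\boldsymbol\Sigma_{l-1}\mathbf z_l>1$ for all $l$, then the Gram matrix $\boldsymbol\Gamma=(\mathbf z_l^\top\boldsymbol\Sigma_0\mathbf z_{l'})_{l,l'}$ satisfies $\det(\mathbf I+\boldsymbol\Gamma)\ge2^a$.*

*(ii) If $\mathbf z^\top\boldsymbol\Sigma_a\mathbf z\le1$, then $\mathbf z=\sum_l\alpha_l\mathbf z_l+\mathbf r$ with $\sum_l\alpha_l^2\le1$ and $\mathbf r^\top\boldsymbol\Sigma_0\mathbf r\le1$.*

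*Proof.* For (i), $\det(\mathbf I+\boldsymbol\Gamma)=\det(\boldsymbol\Sigma_0\boldsymbol\Sigma_a^{-1})=\prod_l(1+\mathbf z_l^\top\boldsymbol\Sigma_{l-1}\mathbf z_l)$.

For (ii), take $\alpha_l=\mathbf z_l^\top\boldsymbol\Sigma_a\mathbf z$ and $\mathbf r=\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_a\mathbf z$. These represent $\mathbf z$, and $\sum_l\alpha_l^2+\mathbf r^\top\boldsymbol\Sigma_0\mathbf r=\mathbf z^\top\boldsymbol\Sigma_a\mathbf z$. □

Our default initial matrix is $\boldsymbol\Sigma_\star=(4R/\theta)^2\mathbf I$. For this matrix and at most $n$ vectors of norm at most 2, part (i) gives $2^a\le(1+64nR^2/\theta^2)^d$. The two parts therefore yield, respectively,

$$a\le N:=\lceil CdL\rceil\qquad\text{and}\qquad|\mathbf u\cdot\mathbf r|\le\theta/4, \tag{2}$$

where $C$ is a large absolute constant.

**Definition 1.** *A scan from $m$ examines the indices on one side of $m$ in order, moving away from $m$. It starts with $\boldsymbol\Sigma=\boldsymbol\Sigma_0$. At index $j$ it forms $\mathbf z=\mathbf x_j-\mathbf x_{j'}$, where $j'$ is the last index kept, initially $m$. If $\mathbf z^\top\boldsymbol\Sigma\mathbf z>1$, it keeps $j$ and applies Eq. (1).*

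A scan uses no labels. Algorithm 1 puts the pieces together.

> **Algorithm 1** Audited Search
>
> **Input:** the number $q\ge1$ of audits.
>
> For each task $k=1,\dots,K$:
> 1. Sort the pool by $\mathbf p$, search a balanced tree with $h=\lceil\log_2(n+1)\rceil$, and output the resulting labels.
> 2. From each pivot, scan both sides with $\boldsymbol\Sigma_0=\boldsymbol\Sigma_\star$. Call the kept indices *candidates*.
> 3. Query $q$ candidates, drawn uniformly with replacement, if there are any.
> 4. If one of them was mislabeled, report one inversion to the global memory.

Step 4 is always possible. A positive $\mathbf x_j$ with $j\le c(b)$ forms an inversion with the negative pivot $\mathbf x_{c(b)}$, and the other case is symmetric.

Let $m$ be a proper ancestor of $i$, and consider a scan from $m$ toward $i$. Let $j_1,\dots,j_a$ be the indices it keeps up to and including position $i$, and put $j_0=m$. Its *spread* is

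$$W=\max_l|s_{j_l}-s_m|+\Big(\sum_{l=1}^a(s_{j_l}-s_{j_{l-1}})^2\Big)^{1/2}.$$

For $\beta\ge1$, call the scans *$\beta$-accurate* if every such pair $(m,i)$ has a scan with

$$|s_i-s_m|\le\theta/4+\beta W. \tag{3}$$

This property does not depend on the threshold.

**Lemma 5.** *Suppose the scans are $\beta$-accurate and there are never more than $S$ candidates. Let $D$ be the event that the audit finds an error. Then*

$$\Pr(F)\le4\kappa\Lambda\Pr(D),\qquad\Lambda=16\beta h\big(\lceil S/q\rceil+\sqrt S\big).$$

*Proof.* Let $\phi(b)=\Pr(D\mid b)$. Fix $i$ with $\Delta:=|e_i|>\theta$. Apply Lemma 2 with $\rho=\Delta/(8\beta)$, and take a scan from the resulting $m$ that satisfies Eq. (3). Put $\eta^2=\sum_le_{j_l}^2$.

The sequence $t_{j_l}$ is monotone with total variation at most $\rho$, and $e_m=0$. The triangle inequality gives $W\le2\rho+3\eta$. Since $|s_i-s_m|\ge\Delta-\rho$,

$$\Delta\le\rho+\Delta/4+2\beta\rho+3\beta\eta\le5\Delta/8+3\beta\eta .$$

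Thus $\eta\ge\rho$. Let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of the at most $S$ intervals $I_{j_l}$ with $l\ge1$, padded with zeros. Either one length equals $\rho/h$, or their squares sum to $\eta^2$. In both cases $\sum_l\ell_l^2\ge(\rho/h)^2$.

Put $w=\lceil S/q\rceil$, and let $\bar\ell$ be the average of the $w$ largest lengths. The remaining lengths are at most $\bar\ell$, so $\sum_l\ell_l^2\le(w\bar\ell)^2+S\bar\ell^2$. Hence

$$\bar\ell\ge\frac{\rho}{h(w+\sqrt S)}.$$

If $b$ lies in $\nu$ of the $w$ longest intervals, then at least $\nu$ candidates are mislabeled. As $\nu\le w$, this gives $\phi(b)\ge1-e^{-q\nu/S}\ge\nu/(2w)$. All these intervals lie in $J_i$, so $\int_{J_i}\phi\ge\bar\ell/2\ge\Delta/\Lambda$. Lemma 3 completes the proof. □

**Theorem 1.** *Under Assumption 1, Algorithm 1 runs in polynomial time and queries at most $\lceil\log_2(n+1)\rceil+q$ labels per task. For every $\mathbf u$ and all pools, the expected number of imperfect tasks is*

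$$O\big(\kappa\,(d^2L^4/q+d^{3/2}L^3)\big).$$

*Proof.* By Eq. (2), there are at most $S=2hN=O(dL^2)$ candidates. If the scan from $m$ keeps $i$, then $|s_i-s_m|\le W$. If it skips $i$, then Lemma 4(ii), Cauchy–Schwarz and Eq. (2) give $|s_i-s_m|\le W+\theta/4$. So the scans are 1-accurate.

Let $F_k,D_k$ be the events $F,D$ for task $k$. Its threshold is independent of the earlier tasks, so Lemma 5 applies conditionally on them. On $G$, every imperfect task has $F_k$, and at most $M$ of the events $D_k$ occur. Since $K\Pr(G^c)\le1$,

$$\mathbb E[\#\text{imperfect}]\le1+\sum_k\Pr(F_k)\le1+4\kappa\Lambda\sum_k\Pr(D_k)\le1+4\kappa\Lambda(M+1). \tag{4}$$

Substitute $M=O(dL)$ and $\Lambda=O(dL^3/q+\sqrt d\,L^2)$. □

**Discussion:** Suppose each task draws its pool from its own arbitrary distribution, with $n=\Theta((d\log(1/\epsilon)+\log(K/\delta))/\epsilon)$. With probability $1-\delta$, every halfspace consistent with a perfectly labeled pool has error at most $\epsilon$ (Blumer et al. 1989). All but $\tilde O(\kappa d^2)$ tasks are therefore learned with $O(\log(d/\epsilon)+\log\log(K/\delta))$ labels each.

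### Audits Weighted by Posterior Confidence

The default scans protect against every possible $\mathbf u$, which requires about $d$ candidates. With priors, the confidence gained from peers reduces this number to a polylogarithm.

Fix the pools. Suppose $\mathbf u$ has a known log-concave density whose support satisfies Assumption 1, and the densities $f_k$ are known and log-concave. Gaussian thresholds and a suitably truncated Gaussian global part are an example.

Before each task, let $\mathbf A=\mathbb E[\mathbf u\mathbf u^\top\mid\text{past queries and labels}]$. Put $T=\lceil C_1L\rceil$, $N'=\lceil C_2L^2\rceil$ and $\lambda_0=\theta/(4T)$, where $C_1$ and then $C_2$ are chosen large. In step 2, run one scan per side with $\boldsymbol\Sigma_0=\mathbf A/\lambda^2$ for each $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, up to the first value that is at least 2. Stop a scan once it has kept $N'$ indices.

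**Theorem 2.** *With these scans and $q=1$, the algorithm queries at most $\lceil\log_2(n+1)\rceil+1$ labels per task, and the expected number of imperfect tasks is $O(\kappa dL^7)$.*

*Proof.* Condition on the past queries and labels. The joint posterior of $\mathbf u$ and the earlier thresholds is a log-concave density restricted to a polyhedron. Its marginal in $\mathbf u$ is log-concave (Prékopa 1973). We use two facts from Lovász and Vempala (2007, Section 5):

- A log-concave real variable $X$ satisfies $\Pr(|X|>T\sqrt{\mathbb EX^2})\le e^{1-T}$.
- An isotropic log-concave density on $\mathbb R^T$ is at most $2^{8T}T^{T/2}$.

*Skipped indices.* When a scan at scale $\lambda$ skips an index, the residual in Lemma 4(ii) has $\mathbb E(\mathbf u\cdot\mathbf r)^2=\mathbf r^\top\mathbf A\mathbf r\le\lambda^2$. Thus $|\mathbf u\cdot\mathbf r|\le T\lambda$, except with probability $e^{1-T}$.

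*Stopped scans.* Suppose a scan at scale $\lambda$ keeps $N'$ differences $\mathbf z_l$, and let $\mathbf Y=(\mathbf u\cdot\mathbf z_l/\lambda)_l$. Its second-moment matrix is the matrix $\boldsymbol\Gamma$ of Lemma 4(i). The eigenvalues are at most $4n/\lambda_0^2$, because $|\mathbf u\cdot\mathbf z_l|\le2$. If $\nu$ of them are at least $1/4$, then

$$2^{N'}\le(5/4)^{N'}(1+4n/\lambda_0^2)^\nu .$$

For large $C_2$ this forces $\nu\ge T+1$. The covariance of $\mathbf Y$ differs from $\boldsymbol\Gamma$ by rank at most one, so it has $T$ eigenvalues of at least $1/4$.

Project $\mathbf Y$ onto the corresponding eigenvectors, center it and make it isotropic. This expands distances by at most 2, so $\|\mathbf Y\|\le2^{-13}$ places the result in a fixed ball of radius $2^{-12}$. The unit ball of $\mathbb R^T$ has volume at most $(2\pi e/T)^{T/2}$. Hence

$$\Pr(\|\mathbf Y\|\le2^{-13})\le(\sqrt{2\pi e}/16)^T\le2^{-T}.$$

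*Accuracy.* There are $O(n^2L)$ exceptional events of these two kinds. For large $C_1$, with probability at least $1-1/K$ none occurs. Assume this, and fix a pair $(m,i)$.

The scan at the largest scale keeps nothing, so it examines $i$. Let $\lambda$ be the smallest scale whose scan examines $i$, and write $W_\lambda$ for its spread. As in Theorem 1, $|s_i-s_m|\le W_\lambda+T\lambda$. If $\lambda=\lambda_0$, the last term is $\theta/4$. Otherwise the scan at scale $\lambda/2$ stopped before $i$, so $W_{\lambda/2}\ge2^{-14}\lambda$. In either case Eq. (3) holds with $\beta=1+2^{14}T=O(L)$.

There are $S=O(L^4)$ candidates, so Lemma 5 gives $\Lambda=O(L^6)$. Inaccurate scans add at most one task in expectation to Eq. (4). □

**Remark:** A constant-factor spectral approximation of $\mathbf A$ changes only the constants. Obtaining one is a log-concave sampling problem, whose running time we do not analyze.

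### Online Audited Search

Now all tasks run at once. A schedule fixed in advance says which task is served at each step. The instances of each pool arrive in uniformly random order, independently of the other pools and of the thresholds. This includes i.i.d. streams from arbitrary task-specific distributions. The learner must predict each label and decide immediately whether to query it.

Instances are ordered by $\mathbf p$, with ties broken by independent random tags. Algorithm 2 replaces binary search by the threshold sampler of Cohn, Atlas, and Ladner (1994).

> **Algorithm 2** Online Audited Search
>
> When task $k$ receives $\mathbf x$:
> 1. For each pivot $\mathbf x_m$ of the task, put $\mathbf z=\mathbf x-\mathbf x_m$. *Mark* $\mathbf x$ for $m$ if $\mathbf z^\top(\boldsymbol\Sigma_\star^{-1}+\sum_j\mathbf z_j\mathbf z_j^\top)^{-1}\mathbf z>1$. Here $\mathbf z_j=\mathbf x_j-\mathbf x_m$ ranges over the instances already marked for $m$ that lie between $\mathbf x_m$ and $\mathbf x$.
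> 2. If $\mathbf x$ is above a positive pivot or below a negative pivot, predict that pivot's label, and query only if $\mathbf x$ was marked. Otherwise predict arbitrarily, query, and make $\mathbf x$ a pivot.
> 3. If a queried non-pivot was mispredicted, report the inversion. When $\mathbf p$ is updated, a new *epoch* begins and all tasks discard their pivots and marks.

**Theorem 3.** *Under Assumption 1, Algorithm 2 runs in polynomial time, and the following holds with probability at least $1-3/K$. Every task queries $O(d^3L^5)$ labels, and all but $O(\kappa d^3L^5)$ tasks predict every unqueried label correctly.*

*Proof.* Regard the tags as attached to the pools before shuffling, and condition on them. A *window* consists of a start time, an end time and the orders induced on the pools by some vector. These orders depend on the signs of at most $Kn^2$ linear forms in that vector. So there are at most $(Kn)^2(2Kn^2+1)^d=e^{O(dL)}$ windows.

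For a window and a task, imagine running steps 1 and 2 from an empty state without restarting. Insert the task's instances into a binary search tree in order of arrival. The pivots for threshold $b$ are exactly the nodes that the search visits in this tree, and predictions on non-pivots agree with the labels given by $c(b)$. Neither the tree nor the set that would be marked for a node $m$ depends on $b$.

Call the task *regular* in the window if the tree has height at most $h=\lceil CL\rceil$ and each node has at most $S=32N^2(\log_2n+1)$ marks.

*Step 1: with probability at least $1-1/K$, all tasks are regular in all actual epochs.* There are at most $M+1$ epochs. At the start of each, the unseen instances are in uniformly random order given the past. It suffices to prove regularity for the whole remaining stream. The height $H$ of a random binary search tree satisfies $\mathbb E[2^H]=O(n^3)$ (Cormen et al. 2009, Section 12.4), so $\Pr(H>h)=O(n^32^{-h})$.

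Condition on the stream up to a node $m$, and consider one side of $m$. A *chain* is a sequence of marked instances on that side, each arriving later and lying farther from $m$ than the one before. Each member passes the test in step 1 against the earlier members alone. By Eq. (2), a chain has at most $N$ members.

Call an unseen instance on this side *open* if it would be marked were it to arrive next. The open set only shrinks, and the next marked instance is uniform in it. Divide time into at most $\log_2n+1$ phases. A phase starts with some number $\nu$ of open instances and lasts while more than $\nu/2$ remain. If $\nu<8N$, it has fewer than $8N$ marks.

Otherwise put $a=\lfloor\nu/(4N)\rfloor\ge\nu/(8N)$. Call a mark a *success* if it is among the $a$ nearest open instances beyond the previous success of the phase, or beyond $m$ if there is none. Successes form a chain, so there are at most $N$. Consequently, at most $Na\le\nu/4$ open instances lie before the latest success, and at least $a$ lie beyond it. Each mark is thus a success with conditional probability at least $1/(8N)$.

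By the Chernoff bound, the phase reaches $16N^2$ marks with probability at most $e^{-N/4}$. For large $C$, a union bound over epochs, tasks, nodes, sides and phases proves Step 1.

*Step 2: a regular task detects errors.* Fix the streams, a window and a regular task. Let $\phi(b)$ indicate that some instance marked for a pivot is mislabeled. For $\Delta=|e_i|>\theta$, apply Lemma 2 with $\rho=\Delta/(4\sqrt S)$. The resulting ancestor $m$ arrived before $i$.

We claim that some $j$ between $m$ and $i$ inclusive is marked for $m$ and has $|e_j|\ge\rho$. If $i$ is marked for $m$, take $j=i$. Otherwise, if the claim failed, every marked $j$ between them would have $|s_j-s_m|\le2\rho$. Lemma 4(ii) and Eq. (2) would then give the contradiction

$$3\Delta/4\le\Delta-\rho\le|s_i-s_m|\le\theta/4+2\rho\sqrt S<3\Delta/4 .$$

Thus $\phi=1$ on an interval $I_j\subseteq J_i$ of length $\rho/h$. Lemma 3 gives $\Pr(F)\le\Lambda'\,\mathbb E[\phi(b)]$ with $\Lambda'=16\kappa h\sqrt S=O(\kappa dL^{5/2})$.

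*Step 3: all windows at once.* Keep the streams fixed, and fix a window. Let $X_k$ indicate that task $k$ mislabels an instance marked for one of its pivots. Let $Z_k$ indicate that task $k$ is regular, that $F$ occurs for it, and that $X_k=0$. Step 2 gives $\mathbb EZ_k\le\Lambda'\,\mathbb EX_k$. Since $X_kZ_k=0$,

$$\mathbb E\exp\Big(\frac{Z_k}{4\Lambda'}-X_k\Big)\le1+\frac{\mathbb EZ_k}{2\Lambda'}-\frac{\mathbb EX_k}{2}\le1 .$$

The pairs $(X_k,Z_k)$ are independent across tasks. By Markov's inequality and a union bound, with probability at least $1-1/K$ every window satisfies

$$\sum_kZ_k\le4\Lambda'\Big(\sum_kX_k+O(dL)\Big).$$

Intersect this event with $G$ and the event of Step 1. Each actual epoch is a window with $\sum_kX_k\le1$, because it ends at the first detected error. Hence $O(\Lambda'dL)$ tasks err on an unqueried instance during it. Each task also makes at most $h(1+S)=O(d^2L^4)$ queries during it. Multiplying both bounds by $M+1=O(dL)$ finishes the proof. □

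## Comparison Result

We compare these guarantees with what any randomized learner can achieve. Part (a) uses the classical obstruction of a single hidden positive instance (Dasgupta 2004).

**Theorem 4.** *Let the thresholds be uniform on $[-1,1]$.*

*(a) If $d\ge16\ln n$, there are a pool of size $n$ and a distribution of unit vectors $\mathbf u$ with the following property. For any number of tasks that share this pool and one common threshold, a learner making at most $n/2-1$ queries in total mislabels the pool with probability at least $1/8$.*

*(b) Let $n=2^r$ with $1\le r\le d$. There is an instance of the setting of Theorem 2 in which every learner making at most $n/2-1$ queries per task leaves, in expectation, at least*

$$\frac{\min(K,\lfloor d/r\rfloor)}{2r(r+1)}$$

*tasks imperfect.*

*(c) Even if $\mathbf u$ is known, there is a pool on which $a$ queries make a task perfect with probability at most $2^a/(n+1)$.*

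*Proof.* Suppose a pool has exactly one positive instance, at a uniformly random position. Fix the learner's coins. While all answers are negative, it makes a fixed sequence of at most $n/2-1$ queries and outputs a fixed labeling. It can therefore be correct for at most $n/2$ positions, and it fails with probability at least $1/2$.

(a) By Hoeffding's inequality, two random vectors in $\{\pm1/\sqrt d\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}\le n^{-2}$. So there are $n$ unit vectors with pairwise inner products at most $1/2$. Take them as the pool, and let $\mathbf u$ be a uniformly random member. With probability $1/4$ the threshold exceeds $1/2$, and then only $\mathbf u$ is positive.

(b) Let $\mathbf u$ be uniform on $[-1,1]^d$, so that $R=\sqrt d$. Give each of the first $\min(K,\lfloor d/r\rfloor)$ tasks its own block of $r$ coordinates and the pool $\{\pm1/r\}^r$ in that block. Give the other tasks the pool $\{\mathbf 0\}$.

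In a block, the two highest scores differ by $2\min_j|u_j|/r$, whose expectation is $2/(r(r+1))$. Exactly one instance is thus positive with probability $1/(r(r+1))$. That instance is given by the signs of $\mathbf u$ in the block. These signs are uniform, and independent of this event and of the other tasks' labels.

(c) Use the scores $-1+2i/(n+1)$ for $i=1,\dots,n$. The $n+1$ labelings are equally likely, and for fixed coins the learner has at most $2^a$ possible outputs. □

**Discussion:** Parts (b) and (c) show that Theorem 2 is optimal up to logarithmic factors in the number of imperfect tasks, and up to an additive constant in the labels per task.

Part (a) gives the separation between identical and different tasks. Take its pool with $d=\lceil16\ln n\rceil$. A task alone, or with any number of identical peers, needs about $n/2$ labels to succeed with probability above $7/8$. Now give the same task $C'\log^6n$ peers with independent thresholds, for a large constant $C'$, and run Algorithm 1 with $q=1$ on the tasks in random order. By Theorem 1 and symmetry, the task is perfect with probability at least $0.99$. All the tasks together use $O(\log^7n)$ labels.

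The same examples explain the two restrictions of the model. If the thresholds in (a) are independent but confined to $(1/2,1]$, all tasks have the same labels, so some coverage of the score range is needed. If each block in (b) is read as a local part of dimension $r$, then $\Omega(K/\log^2n)$ tasks are imperfect. The conclusion therefore fails for local parts of dimension $\log_2n$.

## Conclusion

Differences between tasks can reduce the cost of active learning exponentially. When tasks share a linear score and have well-spread thresholds, almost all of them can be labeled perfectly with one query more than if the score were known, whatever the instances. Two questions remain open. One is whether $\tilde O(d)$ imperfect tasks can be achieved without a prior on the global part. The other is whether the saving survives persistent label noise.
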